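# Unbiased estimation of scale functions for spectrally negative Lévy processes

Claude

*Autonomous unpublished manuscript*

**Abstract.** A Lévy surplus process with known premium rate $c$, unknown volatility and unknown Lévy measure is observed at $n\ge2$ equidistant times in $(0,T]$, together with all its jumps. We prove that its $q$-scale function at level $x$ has an unbiased estimator if and only if $x<cT$. The same threshold holds for the infinite-horizon ruin probability. Below the threshold we construct the minimum variance unbiased estimator of the scale function, compute its variance exactly and prove asymptotic normality. The threshold disappears if the jump activity is finite or the volatility is known.

## 1 Introduction

Let $B$ be a Wiener process and $L$ an independent driftless subordinator with Lévy measure $\nu$. For $c,\sigma>0$, consider the spectrally negative Lévy process
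$$X_t=X_0+ct+\sigma B_t-L_t,\qquad t\ge0 .$$
With $D=\sigma^2/2$, its Laplace exponent is
$$\psi(\theta)=c\theta+D\theta^2-\phi(\theta),\qquad \phi(\theta)=\int_0^\infty(1-e^{-\theta z})\,\nu(dz).$$
For $q\ge0$, the *$q$-scale function* $W^{(q)}$ is the continuous function that vanishes on $(-\infty,0]$ and has Laplace transform $1/(\psi(\theta)-q)$ for large $\theta$. Exit probabilities and dividend values are expressed through it; see Kyprianou [9]. In particular, under the net profit condition $\int z\,\nu(dz)<c$, the ruin probability from initial capital $x$ is
$$R(x)=1-\Big(c-\int_0^\infty z\,\nu(dz)\Big)W^{(0)}(x).\tag{1.1}$$

Nonparametric estimation of $R$ goes back to Frees [5] and Hipp [7]. Croux and Veraverbeke [4] estimate terms of the Pollaczek–Khinchine series by $U$-statistics in the Poisson risk model, and theirs is the earlier work closest to our construction. For Lévy models, Zhang and Yang [17] use Fourier inversion, and Shimizu and Zhang [14] use Laguerre series. Irie and Shimizu [8] extend the Laguerre method to $W^{(q)}$. They take $c$ as known, allow infinite activity, and observe $X$ on a grid together with its jumps above a level $\epsilon$. Their estimator is asymptotically normal around a Laguerre approximation of fixed order.

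These results are asymptotic. We ask a finite-sample question about the model of [8], which seems not to have been raised: *can $W^{(q)}(x)$ be estimated without bias from a bounded window $[0,T]$?* If $\epsilon>0$, it cannot. If all jumps are recorded and the grid has at least two steps, the levels $x>0$ that admit an unbiased estimator are as follows.

| Known parameters | $\nu$ finite | $\nu$ arbitrary |
|---|---|---|
| $\sigma$, with or without $c$ | all $x$ | all $x$ |
| $c$ only, as in [8] | all $x$ | **exactly $x<cT$** |
| neither | none | none |

The boldface entry is our main result. For the ruin probability, it says that an unbiased estimator exists exactly when the initial capital is smaller than the premium income of the observation period. Refining the grid does not move this threshold.

The construction has two steps. For known $D$, we expand $W^{(q)}$ in powers of $\nu$ and estimate each term by a Poisson $U$-statistic. Expansions of this kind appear in [2, 3, 10], and for general Poisson functionals in Last [11]. We then remove $D$ by Laplace inversion in $1/D$, a classical device for gamma families (Tate [16], Papadatos [13]). The difficulty is that this requires control of the first estimator at *complex* $D$. An inequality for the Laplace exponent provides that control when $x<cT$. When $x\ge cT$, a complex Esscher transform produces a zero of the exponent that rules out every unbiased estimator.

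Section 2 gives the series representation, and Section 3 states the main theorems. Auxiliary statistics and all proofs are in the Appendix.

**Notation**

- The numbers $q\ge0$ and $x>0$ are fixed, and $W=W^{(q)}$.
- We write $\nu(f)=\int f(z)\,\nu(dz)$ and $\bar\nu(y)=\nu((y,\infty))$.
- $\mathcal N$ is the set of measures on $(0,\infty)$ with $\nu(1\wedge z)<\infty$, and $\mathcal N_f$ is the subset of finite measures.
- $\|\cdot\|_{\nu,k}$ is the norm of $L^2(\nu^{\otimes k})$, or the modulus if $k=0$.
- $\int_{(\gamma)}$ is the integral upwards along the vertical line with real part $\gamma$.
- $\nabla_zF(y)=F(y)-F(y-z)$, and $(a)_j=a(a+1)\cdots(a+j-1)$.
- $C$ is a finite constant that may change from line to line.

## 2 Series representation of $q$-scale functions

### 2.1 Complex parameters

Let $\nu\in\mathcal N$ and $\mu=h\nu$, where $h$ is complex-valued with $|h|\le1$. For $D\in\mathbb C\setminus\{0\}$ and $\operatorname{Re}\theta>0$, put
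$$g(\theta)=q+\mu(1-e^{-\theta z}),\qquad \Psi(\theta)=D\theta^2+c\theta-g(\theta).$$
In this section $c$ may also be complex. Since $|1-e^{-\theta z}|\le|\theta|(1\wedge z)$ for $|\theta|\ge2$,
$$|\Psi(\theta)|\ge\tfrac12|D||\theta|^2\quad\text{if }\ \operatorname{Re}\theta\ge\gamma_1:=2+\frac{2(|c|+q+\nu(1\wedge z))}{|D|}.\tag{2.1}$$
For $k\ge0$, $\mathbf z\in(0,\infty)^k$ and any $\gamma\ge\gamma_1$, define
$$b_k(\mathbf z;D,\mu)=\frac1{2\pi i}\int_{(\gamma)}\frac{e^{\theta x}}{\Psi(\theta)^{k+1}}\prod_{i=1}^k(1-e^{-\theta z_i})\,d\theta,\qquad W(x;D,\mu)=b_0(D,\mu).\tag{2.2}$$
For the parameters of a Lévy process, Laplace inversion shows that $b_0=W(x)$ and
$$b_k=\nabla_{z_1}\cdots\nabla_{z_k}W^{*(k+1)}(x).$$
By dominated convergence, $b_k$ is holomorphic in $D\ne0$ and entire in $c$. For $\mu=e^{-\lambda z}\nu$, it is continuous in $(D,\lambda)$ on $\{D\neq0,\ \operatorname{Re}\lambda\ge0\}$ and holomorphic in the interior.

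### 2.2 Expansion around the Brownian model

**Lemma 2.1.** *For all $k\ge0$,*
$$|b_k(\mathbf z;D,\mu)|\le\frac{e^{\gamma_1x}}{|D|\,k!}\prod_{i=1}^k\frac{2e^x(1\wedge z_i)}{|D|},\tag{2.3}$$
$$k!\,b_k(\mathbf z;D,\nu)=\sum_{l\ge k}\frac{l!}{(l-k)!}\int b_l(\mathbf z,\mathbf y;D,0)\,\nu^{\otimes(l-k)}(d\mathbf y).\tag{2.4}$$

*Proof.* See Section C.1. ∎

For $k=0$, (2.4) is a power series for $W(x)$ in $\nu$. Its coefficients are finite differences of $w_l$, the $(l+1)$-fold convolution power of the $q$-scale function of $ct+\sigma B_t$.

## 3 Statistical inference: Main theorems

### 3.1 Sampling scheme

Let $\Delta>0$, $T=n\Delta$ and $\epsilon\ge0$. The data are $X_0,X_\Delta,\dots,X_{n\Delta}$, together with the times and sizes of the jumps of $L$ in $(0,T]$ that exceed $\epsilon$. Unless stated otherwise, $c>0$ is known and $(D,\nu)$ is unknown.

Let $z_1,z_2,\dots$ be the recorded jump sizes. Let $Y_i$ be $X_{i\Delta}-X_{(i-1)\Delta}-c\Delta$ plus the recorded jumps of that period. Set
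$$\xi=\sum_i\delta_{z_i},\qquad S=\frac1{4\Delta}\sum_{i=1}^nY_i^2 .$$
If $\epsilon=0$, then $\xi$ is a Poisson process with intensity $T\nu$. The statistic $S$ is then independent of $\xi$, and has the gamma law with shape $n/2$ and scale $D$.

An estimator is *unbiased* on a model if it is integrable and has the correct mean at every parameter of the model. It is *best unbiased* if, in addition, it minimises every convex risk among unbiased estimators at every parameter.

### 3.2 Main theorems

For complex $D\neq0$ and real $\alpha>1$, let
$$U_D(\xi)=\sum_{k\ge0}T^{-k}\sum_{i_1,\dots,i_k\ \mathrm{distinct}}b_k(z_{i_1},\dots,z_{i_k};D,0),\tag{3.1}$$
$$M_\alpha(u,\xi)=\frac1{2\pi i}\int_{(1)}e^{su}s^{-\alpha}\,U_{1/s}(\xi)\,ds .$$
Our estimator is
$$\widehat W=\widehat W(S,\xi)=\begin{cases}\Gamma(n/2)\,S^{1-n/2}M_{n/2}(S,\xi),&n\ge3,\\ \partial_uM_2(S,\xi),&n=2.\end{cases}\tag{3.2}$$
We set it to zero where the integral or the derivative does not exist. It is real, because $U_{\bar D}=\overline{U_D}$, and it has no tuning parameter.

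**Theorem 3.1.** *Let $\epsilon=0$ and $n\ge2$. Then $\widehat W$ is the best unbiased estimator of $W(x)$*

*(a) on the model $(D,\nu)\in(0,\infty)\times\mathcal N$, if $x<cT$;*

*(b) on the model $(D,\nu)\in(0,\infty)\times\mathcal N_f$, for every $x$.*

*In both cases,*
$$\operatorname{Var}\widehat W=\sum_{j+k\ge1}\frac{D^{2j}\,k!}{j!\,(n/2)_j\,T^k}\,\big\|\partial_D^jb_k(\cdot\,;D,\nu)\big\|_{\nu,k}^2<\infty .\tag{3.3}$$

*Proof.* See Section C.2. ∎

The converse holds already on two-parameter submodels.

**Theorem 3.2.** *Let $\epsilon=0$, $n\ge1$, $D_0>0$ and $\nu\in\mathcal N$. Suppose that one of the following holds:*

*(a) $x>cT$ and $\limsup_{y\downarrow0}\bar\nu(y)/\log(1/y)=\infty$;*

*(b) $x=cT$ and $\nu(dz)=z^{-2}(\log z)^{-2}\mathbf 1_{(0,z_0)}(z)\,dz$ for some $z_0\in(0,1)$.*

*Then $W(x)$ has no unbiased estimator on the model $\{(D,e^{-\lambda z}\nu):0<D\le D_0,\ \lambda\ge0\}$.*

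*Proof.* See Section C.3. ∎

The condition on $\nu$ in (a) holds whenever the Blumenthal–Getoor index is positive, for instance for inverse Gaussian claims.

**Corollary 3.3.** *Let $\epsilon=0$ and $n\ge2$.*

*(a) $W(x)$ has an unbiased estimator on $(0,\infty)\times\mathcal N$ if and only if $x<cT$.*

*(b) $R(x)$ has an unbiased estimator on $\{(D,\nu):D>0,\ \nu(z)<c\}$ if and only if $x<cT$. The best one is, with $q=0$,*
$$\widehat R=1-c\,\widehat W(S,\xi)+\frac1T\sum_iz_i\,\widehat W(S,\xi-\delta_{z_i}).$$

*Proof.* See Section C.4. ∎

**Remark 3.4.** A closed form shows where $cT$ comes from. Let $q=0$, and let $P_k$ be the Legendre polynomials. For $y>0$, Rodrigues' formula and $k$ integrations by parts give
$$w_k(y)=\frac{1}{k!^2D^{k+1}}\int_0^ye^{-ct/D}t^k(y-t)^k\,dt=\frac{y^k}{k!\,c^{k+1}}\int_0^{cy}P_k\Big(1-\frac{2u}{cy}\Big)\frac{e^{-u/D}}D\,du .$$
So for $n=2$ and $N<\infty$ jumps, $\widehat W$ is a piecewise polynomial in $S$. Each set $A$ of jumps with total size $z_A<x$ contributes a discontinuity at $S=c(x-z_A)$, of size
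$$c^{-1}p^{|A|}(1-p)^{N-|A|},\qquad p=\frac{x-z_A}{cT}.$$
These are binomial weights if $x\le cT$. For $p>1$ they alternate in sign, as in the extrapolation formula of Good and Toulmin [6].

The next theorem completes the table in the Introduction.

**Theorem 3.5.** *Let $n\ge1$ and $x>0$ be arbitrary.*

*(a) If $\epsilon=0$ and $D$ is known, then $W(x)$ has an unbiased estimator with finite variance on the model $(c,\nu)\in(0,\infty)\times\mathcal N$.*

*(b) If $c$ and $D$ are both unknown, then $W(x)$ has no unbiased estimator, even if it is known that $\nu=0$.*

*(c) If $\epsilon>0$, then $W(x)$ has no unbiased estimator, even if $c$ and $D$ are known and $\nu\in\mathcal N_f$.*

*Proof.* See Section C.5. ∎

Although exact unbiasedness is lost for $\epsilon>0$, the estimator (3.2) can still be used. Put $V=W*W$.

**Theorem 3.6.** *Fix $D>0$ and $\nu\in\mathcal N$. Suppose that $T\to\infty$, $\Delta\to\Delta_*\in[0,\infty)$, $\epsilon^2\le\Delta$ and $\sqrt T\,\nu(z\mathbf 1_{z\le\epsilon})\to0$. Then*
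$$\sqrt T\,\big(\widehat W-W(x)\big)\xrightarrow{d}N\Big(0,\ \int_0^\infty\{V(x)-V(x-z)\}^2\nu(dz)+2\Delta_*D^2V''(x)^2\Big).$$

*Proof.* See Section C.6. ∎

In the scheme of [8], the last assumption follows from condition S2 there, and $\epsilon^2\le\Delta$ can be arranged by thinning the grid. The net profit condition, the moment conditions and the condition $n\Delta^2\to0$ of [8] are not needed. The limit is centred at $W(x)$ itself.

**Remark 3.7.** Theorem 3.1 fails for $n=1$. With $\nu=0$ and $q=0$, the only unbiased function of $S$ is $c^{-1}\{1-(1-cx/S)^{-1/2}\mathbf 1_{S>cx}\}$, which has infinite variance. We have not determined whether an unbiased estimator of infinite variance exists on the full model when $n=1$ and $x<cT$.

# Appendix

## A Some auxiliary statistics

Throughout this section $\epsilon=0$.

### A.1 Estimator of $W(x)$ for known $D$

We use two facts about a Poisson process $\xi$ with $\sigma$-finite intensity $\pi$; see Last and Penrose [12, (2.10), Theorems 1.1 and 1.3]. The first is the Mecke formula:
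$$\mathbb E\sum_{i_1,\dots,i_k\ \mathrm{distinct}}f\Big(z_{i_1},\dots,z_{i_k};\xi-\sum_{r}\delta_{z_{i_r}}\Big)=\int\mathbb Ef(\mathbf z;\xi)\,\pi^{\otimes k}(d\mathbf z)$$
for nonnegative or integrable $f$. For the second, let $\mathcal D_zF(\xi)=F(\xi+\delta_z)-F(\xi)$ and $f_k=\mathbb E\,\mathcal D_{z_1}\cdots\mathcal D_{z_k}F$. Every square integrable $F(\xi)$ has the orthogonal expansion $\sum_kI_k(f_k)/k!$ in multiple Wiener–Itô integrals, and $\mathbb E|F|^2=\sum_k\|f_k\|^2_{\pi,k}/k!$.

**Lemma A.1.** *The map $D\mapsto U_D$ is holomorphic from $\mathbb C\setminus\{0\}$ to $L^2(\mathbb P)$, and*
$$U_D=\sum_{k\ge0}T^{-k}I_k\big(b_k(\cdot\,;D,\nu)\big),\qquad \mathbb E|U_D|^2=\sum_{k\ge0}\frac{k!}{T^k}\|b_k(\cdot\,;D,\nu)\|_{\nu,k}^2 .\tag{A.1}$$
*In particular, $\mathbb EU_D=W(x;D,\nu)$.*

*Proof.* By (2.3), the series (3.1) is absolutely dominated by
$$\frac{e^{\gamma_1x}}{|D|}\prod_i\Big(1+\frac{2e^x}{|D|T}(1\wedge z_i)\Big).\tag{A.2}$$
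This variable has moments of all orders, since $\nu(1\wedge z)<\infty$. The bound is locally uniform in $D$, which gives holomorphy.

For $l\ge k$, the operator $\mathcal D_{z_1}\cdots\mathcal D_{z_k}$ turns the $l$th inner sum of (3.1) into $l!/(l-k)!$ times the sum of $b_l(\mathbf z,\cdot\,;D,0)$ over distinct $(l-k)$-tuples. It annihilates the sums with $l<k$. The Mecke formula and (2.4) now give $f_k=k!\,T^{-k}b_k(\cdot\,;D,\nu)$. ∎

### A.2 Completeness of $(S,\xi)$

Let $v\ge0$ satisfy $\nu(1-e^{-v})<\infty$. The law of the data under $(1/s,e^{-v}\nu)$ has density
$$(s/s_0)^{n/2}\exp\{-(s-s_0)S-\xi(v)+T\nu(1-e^{-v})\}\tag{A.3}$$
with respect to its law under $(1/s_0,\nu)$.

**Lemma A.2.** *Suppose that whenever a model contains $(D,\nu)$, it also contains $(D',e^{-v}\nu)$ for all $0<D'\le D$ and all bounded $v\ge0$ vanishing near $0$. Then every unbiased estimator that is a function of $(S,\xi)$ is best unbiased.*

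*Proof.* Let $F$ be such an estimator, and let $F'$ be any other unbiased estimator. By (A.3), $\mathbb E[(F'-F)e^{-tS-\xi(v)}]=0$ for all $t\ge0$ and all such $v$. These exponentials form a multiplicative class that contains $1$ and generates $\sigma(S,\xi)$. Hence $\mathbb E[F'\mid S,\xi]=F$, and Jensen's inequality applies. ∎

## B Estimates for complex $D$

Fix $c>0$ and $\nu\in\mathcal N$. The function $\rho(\gamma)=(q+\phi(\gamma))/\gamma$ decreases to $0$. Choose $\gamma_0\ge1$ with $\rho(\gamma_0)\le c/8$.

Let $\mu=h\nu$ with $|h|\le1$, and let $\operatorname{Re}\theta,\operatorname{Re}\theta'\ge\gamma$. We have $|(1-e^{-\theta z})/\theta|\le(1-e^{-\gamma z})/\gamma$ and $|g'(\theta)|\le\nu(ze^{-\gamma z})\le\rho(\gamma)$. Therefore
$$\Big|\frac{g(\theta)}\theta\Big|\le\rho(\gamma),\qquad\Big|\frac{g(\theta)}\theta-\frac{g(\theta')}{\theta'}\Big|\le2\rho(\gamma)\frac{|\theta-\theta'|}{|\theta'|}.\tag{B.1}$$
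If $\operatorname{Re}\theta=\gamma$, then $\bar\theta=2\gamma-\theta$, and so
$$\operatorname{Re}\Big(\Psi(\theta)\frac{\bar\theta}\theta\Big)=|\theta|^2\operatorname{Re}D+c\gamma+\operatorname{Re}g(\theta)-2\gamma\operatorname{Re}\frac{g(\theta)}\theta .\tag{B.2}$$
Both halves of the main result rest on this identity.

**Lemma B.1.** *Let $0\le h\le1$, $D=1/s$ with $\operatorname{Re}s>0$, and $\operatorname{Re}\theta=\gamma\ge\gamma_0$. Put $G(\theta)=\mu(|1-e^{-\theta z}|^2)$. Then*
$$|\Psi(\theta)|\ge|\theta|^2\operatorname{Re}D+(c-2\rho(\gamma))\gamma+\tfrac12G(\theta),\tag{B.3}$$
$$\int_{(\gamma)}\frac{|d\theta|}{|\Psi(\theta)|}\le C\log(2+|s|),\tag{B.4}$$
*where $C$ depends only on $c$.*

*Proof.* For $|w|\le1$ we have $|1-w|^2\le2\operatorname{Re}(1-w)$. Hence $\operatorname{Re}g\ge G/2$, and (B.3) follows from (B.1) and (B.2). In particular, $|\Psi|\ge3c\gamma/4$.

For (B.4), put $r=c|s|$ and $\kappa(\theta)=\Psi(\theta)/\theta=D\theta+c-g(\theta)/\theta$. We split the line into three parts.

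- Where $|\theta|<r/2$, we have $|\kappa|\ge3c/8$. This part contributes at most $C\log(2+r)$.
- Where $|\theta|>2r$, we have $|\kappa|\ge\frac7{16}|D\theta|$. This part contributes at most $C|s|/r\le C$.
- The remaining part is compact. If it is nonempty, let $\theta'$ minimise $|\kappa|$ on it. By (B.1),
$$2|\kappa(\theta)|\ge|\kappa(\theta)-\kappa(\theta')|\ge\frac c{2r}|\theta-\theta'| .$$
Thus $|\Psi(\theta)|\ge\max(3c/4,\ c|\theta-\theta'|/8)$. Since $|\theta-\theta'|\le4r$, this part contributes at most $C\log(2+r)$. ∎

**Lemma B.2.** *Suppose that $x<cT$ or $\nu\in\mathcal N_f$. Let $\xi$ have intensity $T\mu$, where $\mu=h\nu$ and $0\le h\le1$. Then*
$$\mathbb E|U_{1/s}|^2\le C\log^2(2+|s|)\qquad(\operatorname{Re}s>0),$$
*with $C$ independent of $s$ and $h$.*

*Proof.* By (B.3), $\Psi$ has no zeros in $\operatorname{Re}\theta\ge\gamma_0$, and it grows quadratically there. So (2.2) holds for every $\gamma\ge\gamma_0$. The inequality of arithmetic and geometric means, applied to (B.3), gives
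$$\frac{G(\theta)}{|\Psi(\theta)|^2}\le\frac1{2(c-2\rho(\gamma))\gamma}.\tag{B.5}$$
By Minkowski's inequality and (B.4),
$$\|b_k\|_{\mu,k}\le\frac{e^{\gamma x}}{2\pi}\int_{(\gamma)}\frac{G^{k/2}}{|\Psi|^{k+1}}\,|d\theta|\le\frac{Ce^{\gamma x}\log(2+|s|)}{\{2(c-2\rho(\gamma))\gamma\}^{k/2}} .$$
Take $\gamma=\gamma_0+k/(2x)$. For $k\ge1$ this yields
$$\frac{k!}{T^k}\|b_k\|_{\mu,k}^2\le C\log^2(2+|s|)\,\frac{k!\,e^k}{k^k}\left(\frac{x}{\{c-2\rho(\gamma_0+k/(2x))\}\,T}\right)^k .$$
Now $k!\,e^k/k^k\le e\sqrt k$, and the ratio in the last bracket tends to $x/(cT)$. So the series in (A.1) has the required bound if $x<cT$.

If $\nu$ is finite, then $G$ is bounded and (B.5) improves to $G/|\Psi|^2\le C/\gamma^2$. The $k$th term is then at most $C^k\,k!\,k^{-2k}\log^2(2+|s|)$, which is summable for every $x$. ∎

## C Proofs

### C.1 Proof of Lemma 2.1

By (2.1), the integrand of (2.2) has modulus at most
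$$e^{\gamma x}(2/|D|)^{k+1}|\theta|^{-k-2}\prod_i(1\wedge z_i).$$
Take $\gamma=\gamma_1+k$. Since $\gamma^k\ge k!$ and $\int_{(\gamma)}|\theta|^{-2}|d\theta|\le\pi$, we obtain (2.3).

Let $\Psi_0=D\theta^2+c\theta-q$. On a line far enough to the right we have $|\phi/\Psi_0|\le1/2$, and so
$$k!\,(\Psi_0-\phi)^{-k-1}=\sum_{l\ge k}\frac{l!}{(l-k)!}\,\phi^{l-k}\Psi_0^{-l-1}.$$
Inserting this in (2.2) and applying Fubini's theorem gives (2.4). ∎

### C.2 Proof of Theorem 3.1

*Unbiasedness.* We use the Paley–Wiener theorem for Hilbert spaces [1, Section 1.8]. It states that a holomorphic function on $\operatorname{Re}s>a$ whose $L^2$ norms on vertical lines are bounded is the Laplace transform of a function in $L^2(\mathbb R_+,e^{-2au}du)$.

By Lemmas A.1 and B.2, this applies to the $L^2(\mathbb P)$-valued function $s\mapsto U_{1/s}/s$, for every $a>0$. So there is a jointly measurable $K(u,\xi)$ such that, for $s>0$,
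$$U_{1/s}=s\int_0^\infty e^{-su}K(u,\xi)\,du,\qquad \int_0^\infty e^{-su}\,\mathbb EK(u,\xi)^2\,du=\frac1{2\pi}\int_{(s/2)}\frac{\mathbb E|U_{1/w}|^2}{|w|^2}\,|dw|<\infty.\tag{C.1}$$
For $\alpha>1$, Lemma B.2 shows that the integral defining $M_\alpha$ converges absolutely, almost surely. Laplace inversion gives, for almost all $(u,\xi)$,
$$M_\alpha(u,\xi)=\frac1{\Gamma(\alpha-1)}\int_0^u(u-t)^{\alpha-2}K(t,\xi)\,dt .$$
For $\alpha=2$ both sides are continuous in $u$, so $\partial_uM_2=K$ almost everywhere.

Let $S_2=(Y_1^2+Y_2^2)/(4\Delta)$, which is exponential with mean $D$. For $n\ge3$, the ratio $S_2/S$ is independent of $(S,\xi)$ and has density $(n/2-1)(1-t)^{n/2-2}$ on $(0,1)$. Hence, for all $n\ge2$,
$$\widehat W=\mathbb E[K(S_2,\xi)\mid S,\xi].$$
By (C.1), $\widehat W$ is square integrable and $\mathbb E[\widehat W\mid\xi]=U_D$. Lemma A.1 gives $\mathbb E\widehat W=W(x)$, and Lemma A.2 shows that $\widehat W$ is best unbiased.

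*Variance.* We combine (A.1) with the Laguerre expansion of unbiased estimators in the gamma family; compare [13]. Let $\mathcal L_j$ be the Laguerre polynomials with parameter $n/2-1$. The variables $\mathcal L_j(S/D)$ form an orthogonal basis of $L^2(\sigma(S))$, with squared norms $(n/2)_j/j!$. For $|t|<1$,
$$\sum_{j\ge0}t^j\mathcal L_j(S/D)=(1-t)^{-n/2}\exp\Big(-\frac{t}{1-t}\,\frac SD\Big)\quad\text{in }L^2 .$$
The right-hand side is the likelihood ratio of $(1-t)D$ against $D$. Multiply by $\widehat W$, condition on $\xi$ and compare coefficients. This gives
$$\mathbb E[\widehat W\mathcal L_j(S/D)\mid\xi]=\frac{(-D)^j}{j!}\,\partial_D^jU_D .$$
By Cauchy's formula, the expansion (A.1) may be differentiated term by term in $D$. We obtain the orthogonal series
$$\widehat W=\sum_{j,k\ge0}\frac{(-D)^j}{(n/2)_j\,T^k}\,\mathcal L_j(S/D)\,I_k\big(\partial_D^jb_k(\cdot\,;D,\nu)\big),\tag{C.2}$$
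and (3.3) follows. ∎

### C.3 Proof of Theorem 3.2

Suppose that $F$ is unbiased. Put $s_0=1/D_0$ and $\Lambda=\Lambda(\omega)=\nu(1-\cos\omega z)$, so that $\Lambda=O(\omega)$ as $\omega\to\infty$. For $\Omega>0$,
$$\frac1\Omega\int_0^\Omega\Lambda(\omega)\,d\omega=\nu\Big(1-\frac{\sin\Omega z}{\Omega z}\Big)\ge\frac12\,\bar\nu(2/\Omega).$$
The measure in (b) also satisfies the condition on $\bar\nu$ in (a). In both cases we can therefore let $\omega\to\infty$ along a sequence on which $\Lambda/\log\omega\to\infty$.

*Step 1: an upper bound.* By (A.3), for real $s\ge s_0$ and $\lambda\ge0$,
$$W(x;1/s,e^{-\lambda z}\nu)=(s/s_0)^{n/2}e^{T\phi(\lambda)}\,\mathbb E_{D_0,\nu}\big[Fe^{-(s-s_0)S-\lambda L_T}\big].\tag{C.3}$$
Both sides are continuous on $\{\operatorname{Re}s\ge s_0,\ \operatorname{Re}\lambda\ge0\}$ and holomorphic in its interior. So (C.3) holds on this whole set. Take $\lambda=-i\omega$ and write $\mu=e^{i\omega z}\nu$. Then
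$$|W(x;1/s,\mu)|\le C|s|^{n/2}e^{T\Lambda}\qquad\text{if }\operatorname{Re}s=s_0 .\tag{C.4}$$

*Step 2: placing a zero of $\Psi$.* From now on, $g$ and $\Psi$ refer to this $\mu$. For $a\ge\gamma_0$, let $\theta_*=a+i\omega$. Then
$$g_*:=g(\theta_*)=q+\nu(e^{i\omega z}-e^{-az})=a\rho(a)-\Lambda+i\,\nu(\sin\omega z).$$
Define $D=1/s$ by $D\theta_*=-(c-g_*/\theta_*)$, so that $\Psi(\theta_*)=0$. By (B.1),
$$\tfrac78c\le|D\theta_*|\le\tfrac98c .$$
Since $\operatorname{Re}D=|D|^2\operatorname{Re}s$, the identity (B.2) at $\theta_*$ reads
$$|D\theta_*|^2\operatorname{Re}s=\Lambda-a(c+\eta),\qquad\eta:=\rho(a)-2\operatorname{Re}\frac{g_*}{\theta_*}.$$
Here $|\eta|\le3\rho(a)\le3c/8$.

Thus $\operatorname{Re}s$ is a continuous function of $a$. It exceeds $s_0$ at $a=\gamma_0$ once $\Lambda$ is large, and it is negative for large $a$. Choose $a=a(\omega)$ with $\operatorname{Re}s=s_0$. Then
$$\Lambda=a(c+\eta)+O(1).\tag{C.5}$$
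It follows that $a\to\infty$, $\eta\to0$, $ca\sim\Lambda$ and $|s|\le C|\theta_*|\le C\omega$.

*Step 3: a lower bound.* Since $\Psi(\theta_*)=0$,
$$\frac{\Psi(\theta)}\theta=D(\theta-\theta_*)-\Big(\frac{g(\theta)}\theta-\frac{g_*}{\theta_*}\Big).$$
By (B.1), for $\operatorname{Re}\theta\ge\gamma_0$,
$$\frac{5c}8\,\frac{|\theta||\theta-\theta_*|}{|\theta_*|}\le|\Psi(\theta)|\le\frac{11c}8\,\frac{|\theta||\theta-\theta_*|}{|\theta_*|}.$$
So $\theta_*$ is the only zero of $\Psi$ in this half-plane. It is simple, and $|\Psi'(\theta_*)|\le2c$.

Move the contour in (2.2) to $\operatorname{Re}\theta=\gamma_0$. Once $a\ge\gamma_0+1$, the Cauchy–Schwarz inequality bounds the new integral by $C|\theta_*|$. The residue at $\theta_*$ then gives
$$|W(x;1/s,\mu)|\ge\frac{e^{ax}}{2c}-C\omega .$$
Comparing with (C.4), we obtain
$$ax\le T\Lambda+O(\log\omega).\tag{C.6}$$

*Step 4: case (a).* Divide (C.6) by $\Lambda$ and pass to the limit. This gives $x/c\le T$, a contradiction.

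*Step 5: case (b).* As $y\downarrow0$,
$$\nu(z\mathbf 1_{z\le y})=\frac1{|\log y|},\qquad\nu(z^2\mathbf 1_{z\le y})\sim\frac y{\log^2y},\qquad\bar\nu(y)\sim\frac1{y\log^2y}.$$
Put $\ell=\log\omega$. Splitting the integrals at $1/\omega$ and at $1/a$ respectively, we find
$$\Lambda\asymp\frac\omega{\ell^2},\qquad\frac{\nu(\sin\omega z)}\omega\sim\frac1\ell,\qquad\rho(a)\sim\frac1{\log a}\sim\frac1\ell .$$
Both $a$ and $\operatorname{Re}g_*$ are $O(\omega/\ell^2)$. Hence
$$\operatorname{Re}\frac{g_*}{\theta_*}=\frac{a\operatorname{Re}g_*+\omega\,\nu(\sin\omega z)}{a^2+\omega^2}\sim\frac1\ell ,$$
and so $\eta\sim-1/\ell$. By (C.5), $ca-\Lambda\sim a/\ell\asymp\omega/\ell^3$. But (C.6) with $x=cT$ says that $ca-\Lambda\le C\ell$, a contradiction. ∎

### C.4 Proof of Corollary 3.3

Part (a) combines Theorems 3.1 and 3.2.

For (b), let $x<cT$. By the Mecke formula, the last term of $\widehat R$ is integrable with mean $\nu(z)W^{(0)}(x)$. So $\widehat R$ is unbiased by (1.1), and it is best unbiased by Lemma A.2.

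Now let $x\ge cT$. Take the measure $\nu$ of Theorem 3.2(b), with $z_0$ so small that $\nu(z)<c$. The submodel of that theorem then satisfies the net profit condition. If $1-F$ is unbiased for $R(x)$, then (C.3) holds with its left-hand side multiplied by $c-\nu(ze^{-\lambda z})$. On $\operatorname{Re}\lambda\ge0$ this factor is continuous, holomorphic in the interior, and of modulus at least $c-\nu(z)>0$. So (C.4) remains true, and Steps 2–5 give the same contradiction. ∎

### C.5 Proof of Theorem 3.5

(a) Write $U_D(\xi;c)$ for (3.1). It is entire in $c$, and (A.2) bounds it by $Ce^{C|c|}$ times a square integrable variable that does not depend on $c$. The statistic $\tilde c=(X_T-X_0+L_T)/T$ has law $N(c,2D/T)$ and is independent of $\xi$.

Following Stefanski [15], let $Z$ be an auxiliary standard normal variable, and consider
$$\mathbb E\big[U_D\big(\xi;\tilde c+i\sqrt{2D/T}\,Z\big)\,\big|\,\tilde c,\xi\big].$$
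This estimator is square integrable. The law of $\tilde c+i\sqrt{2D/T}\,Z$ is invariant under rotations about $c$. By the mean value property, the conditional mean of the estimator given $\xi$ is $U_D(\xi;c)$. Lemma A.1 completes the argument.

(b) Suppose that $F$ is unbiased when $\nu=0$, and let $0<D<1$. The ratio of the Gaussian densities of the increments under $(c,D)$ and under $(1,1)$ is bounded, locally uniformly in $c\in\mathbb C$. So $c\mapsto\mathbb E_{c,D}F$ is entire, and it equals the entire function $W(x)$ for all $c$.

At $c=-1$, the supremum of the density ratio is $D^{-n/2}e^{T/(1-D)}$. At the same point, $W^{(q)}(x)\ge W^{(0)}(x)=e^{x/D}-1$. Thus
$$e^{x/D}-1\le D^{-n/2}e^{T/(1-D)}\,\mathbb E_{1,1}|F| ,$$
which fails as $D\downarrow0$.

(c) Suppose that $F$ is unbiased. Take $\nu=\lambda\delta_z$ with $\lambda>0$ and $0<z<\epsilon$, so that no jumps are recorded. For $\mathbf m\in\mathbb N_0^n$, let $H_{\mathbf m}(z)$ be the mean of $F$ given that the $i$th period contains $m_i$ jumps. With $|\mathbf m|=\sum_im_i$,
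$$W(x;D,\lambda\delta_z)=e^{-\lambda T}\sum_{\mathbf m}\frac{(\lambda\Delta)^{|\mathbf m|}}{m_1!\cdots m_n!}H_{\mathbf m}(z),$$
and the series converges absolutely for all $\lambda>0$.

Up to a Gaussian factor, $H_{\mathbf m}$ is a two-sided Laplace transform that converges absolutely on $(0,\epsilon)$. It is therefore real analytic there. Hence every Taylor coefficient of $W(x;D,\lambda\delta_z)$ in $\lambda$ is analytic in $z\in(0,\epsilon)$. By (2.4), the $k$th coefficient is
$$\sum_{j=0}^k(-1)^j\binom kj\,w_k(x-jz).$$
The function $w_k$ is analytic and positive on $(0,\infty)$, and it vanishes on $(-\infty,0]$. At $z=x/k$, the terms with $j<k$ are therefore analytic, while the term with $j=k$ is not. Taking $k>x/\epsilon$ gives a contradiction. ∎

### C.6 Proof of Theorem 3.6

Put $m=\nu(z\mathbf 1_{z\le\epsilon})$ and $\nu_\epsilon=\mathbf 1_{z>\epsilon}\,\nu$.

*Step 1: the limit under $(D,\nu_\epsilon)$.* Under this law every jump is recorded, so (C.2) applies once $T\ge T_0:=2x/c$. For $(n,T)=(2,T_0)$, the sum (3.3) is bounded uniformly in $\epsilon$, by (C.1) and Lemma B.2. Passing to general $(n,T)$ multiplies its $(j,k)$ term by $j!\,(T_0/T)^k/(n/2)_j$. For $j+k\ge2$, this factor is at most $(4/n+T_0/T)^2$. Hence
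$$\widehat W=W(x;D,\nu_\epsilon)+\frac1T\int b_1(z;D,\nu_\epsilon)\,(\xi-T\nu_\epsilon)(dz)+\partial_DW(x;D,\nu_\epsilon)\Big(\frac{2S}n-D\Big)+O_{L^2}\Big(\frac1n+\frac1T\Big).$$

On the line $\operatorname{Re}\theta=\gamma_0$, the functions $\Psi$ for $\nu$ and for $\nu_\epsilon$ differ by at most $m|\theta|$. By (B.3), both have modulus at least $D|\theta|^2$. So (2.2) shows that replacing $\nu_\epsilon$ by $\nu$ changes $W(x)$ and $\partial_DW(x)$ by $O(m)$, and changes $b_1(z)$ by $O(m)(1\wedge z)$. It also shows that
$$b_1(z;D,\nu)=V(x)-V(x-z)=O(1\wedge z),\qquad\partial_DW(x;D,\nu)=-V''(x).$$

The two linear terms are independent, and $T\operatorname{Var}(2S/n)=2D^2\Delta$. Since $\sqrt T\,m\to0$, the central limit theorems for Poisson integrals and for gamma variables give the stated limit.

*Step 2: the unrecorded jumps.* Under $(D,\nu)$, the only change is that $Y_i$ is replaced by $Y_i-\zeta_i$, where $\zeta_i$ is the sum of the unrecorded jumps in the $i$th period. The $\zeta_i$ are i.i.d. with mean $\Delta m$, and they are independent of the Gaussian increments and of the recorded jumps.

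The unrecorded jumps are at most $\sqrt\Delta$. The strong Markov property at the first passage of their running sum above $\sqrt\Delta$ gives
$$\mathbb P(\zeta_1>3\sqrt\Delta)\le\mathbb P(\zeta_1>\sqrt\Delta)^2\le\Delta m^2 .$$
So we may replace each $\zeta_i$ by $\zeta_i'=\zeta_i\wedge3\sqrt\Delta$, at a cost of at most $Tm^2$ in total variation. The $\chi^2$ divergence of the law of $\sigma B_\Delta-\zeta_1'$ from that of $\sigma B_\Delta$ is
$$\mathbb E\exp\Big(\frac{\zeta_1'\zeta_2'}{2D\Delta}\Big)-1\le C\,\frac{(\mathbb E\zeta_1)^2}\Delta=C\Delta m^2,$$
because the exponent is bounded. For $n$ periods the divergence is at most $e^{CTm^2}-1\to0$.

The laws of the data under $\nu$ and under $\nu_\epsilon$ therefore have total variation distance tending to zero, and Step 1 completes the proof. ∎
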